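\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\zset}{\mathbb{Z}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\LX}{\Lambda_{\mathsf X}}
\newcommand{\LY}{\Lambda_{\mathsf Y}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Tails of log-linear Poisson GARCH models]{General-order log-linear
Poisson GARCH models: exponential moments and tails of the stationary
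distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The log-linear Poisson GARCH$(p,q)$ model is known to have a unique stationary
solution, with moments of all orders, when an associated switched linear
recursion is stable. We ask how heavy the tail of this solution is, and answer
under the same condition. Let $S$ be the sum of the positive coefficients in
the expansion of the log-intensity on the past log-counts. If $S<1$, then
$-\ln\PP(Y_0>y)\sim(1-S)\,y\ln y$. If $S=1$, the logarithm is replaced by a
$d$-fold iterated logarithm, where $d$ depends on the signs of the coefficients
and can be any integer larger than one. If $S>1$, the counts have no
exponential moment. Their tail is then of Weibull type with index $1/\gamma<1$,
where $\gamma$ is the value of a deterministic control problem. In the
first-order model this happens exactly when $a^2+b>1$. In that case
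$\gamma=a^2+b$, and a very large count is preceded by a zero two steps earlier
with probability tending to one.
\end{abstract}

\maketitle

\section{Introduction}

The log-linear Poisson autoregression introduced in \cite{FT} is one of the
standard observation-driven models for time series of counts. Its log-intensity
is an affine function of its own past values and of those of $\ln(1+Y_k)$. The
coefficients may have any sign, which allows for negative dependence but
complicates the theory. For the first-order model with coefficients $a$ and $b$,
ergodicity and a finite mean were obtained in \cite{DDM} when
$|a|\vee|b|\vee|a+b|<1$; see \cite{DLN} for mixing properties. Sim, Douc and
Roueff \cite{SDR} treated all orders $(p,q)$ under a stability condition on a
linear recursion whose coefficients are switched arbitrarily. Their result
removes the constraint $|b|<1$ and gives finite moments of all orders for the
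counts.

To our knowledge, nothing more is known about the tail of this stationary
solution. Heavy-tailed count series have been obtained by changing the
conditional distribution \cite{Gorgi}, or by placing the parameter on the
boundary of the stationarity region \cite{LZ}. With Poisson observations and a
parameter inside that region, one may expect a light tail. This turns out to be
false in general. We consider the following problems.
\begin{enumerate}[label=\alph*)]
\item Find the parameters for which the counts have an exponential moment.
\item Describe $\LY(y)=-\ln\PP(Y_0>y)$ as $y\to\infty$,
\begin{enumerate}[label=\arabic*)]
\item when there is no such moment;
\item when there is one.
\end{enumerate}
\end{enumerate}
Our only assumption is the condition of \cite{SDR}. Write the intensity at time
$0$ as $\rme^{\mu}\prod_{j\geq1}(1+Y_{-j})^{\psi_j}$ and let $S$ be the sum of
the positive $\psi_j$. Theorems~\ref{thm:heavy} and~\ref{thm:light} show that
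\[
\LY(y)\sim
\begin{cases}
(1-S)\,y\ln y&\text{if }S<1,\\
\kappa\,y\ln_d y&\text{if }S=1,\\
y^{1/\gamma}\,\ell(y)&\text{if }S>1,
\end{cases}
\]
where $\ln_d$ is the $d$-fold iterated logarithm and $\ell$ is slowly varying.
The constants $d\geq2$, $\kappa\in(0,1]$ and $\gamma>1$ are determined by the
$\psi_j$. Hence all exponential moments are finite if $S\leq1$, and none is if
$S>1$.

The closest result that we know of concerns independent variables. By
\cite{CS}, the logarithmic tail of a product of $N$ independent Poisson
variables is of order $-y^{1/N}\ln y$. Treating the factors of our product as
independent would suggest the index $1/S$. This locates the threshold correctly,
but the index is wrong beyond it, because a count is no longer free once its own
intensity is very large. The constrained problem that results defines $\gamma$.
We relate it to the process through a shadowing property, which we deduce from
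the switching condition of \cite{SDR}.

Several ideas are borrowed. Estimating a stationary probability by the cheapest
path from a recurrent set is the approach of \cite{FW}, and shadowing is a
classical tool in dynamical systems \cite{Pil}. Piecewise linear deterministic
systems are used to prove ergodicity in \cite{DMW}, and a condition on the
positive part of a kernel appears for Hawkes processes with inhibition in
\cite{CGMT}.

Section~\ref{sec:def} sets the notation and states what we obtain on three
examples. The general theorems, with consequences for sample maxima and for
estimation, are in Section~\ref{sec:general}. Proofs are given in
Section~\ref{sec:proofs}. They use the elementary lemmas of
Section~\ref{sec:lemmas}.

\section{Definitions and Examples}\label{sec:def}

\subsection{Log-linear Poisson GARCH model of order $(p,q)$}
We write $u_{l:m}=(u_l,\dots,u_m)$, $x^\pm=(\pm x)\vee0$, $\ln_1=\ln$ and
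$\ln_{i+1}=\ln\circ\ln_i$. The max norm is $|\cdot|$, and $\mathcal P(\lambda)$
is the Poisson distribution with mean $\lambda$. Given
$\theta=(\omega,a_{1:p},b_{1:q})\in\rset^{1+p+q}$, set $r=p\vee q$ and complete
$a$ and $b$ with zeros. The model is
\begin{equation}\label{eq:model}
\begin{split}
&Y_k\mid\mcf_k\sim\mathcal P(\rme^{X_k}),\qquad U_k=\ln(1+Y_k),\\
&X_k=\omega+\sum_{j=1}^r(a_jX_{k-j}+b_jU_{k-j}),
\end{split}
\end{equation}
where $\mcf_k=\sigma(X_{-\infty:k},Y_{-\infty:(k-1)})$. The following is
Condition~(2.14) of \cite{SDR}.
\begin{enumerate}[label=(\textsf{A}-\arabic*)]
\item\label{A} For every $\delta_{(1-r):0}\in\rset^r$, the solution of
\[
\delta_k=\sum_{j=1}^r(a_j+b_jw_{k-j})\,\delta_{k-j},\qquad k\geq1,
\]
tends to $0$ as $k\to\infty$, uniformly over $w\in\{0,1\}^\zset$.
\end{enumerate}
By \cite[Theorem~4(i)]{SDR}, under \ref{A}, \eqref{eq:model} has a unique
stationary solution. From now on $(X_k,Y_k)_{k\in\zset}$ is this solution, and
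\[
\LX(x)=-\ln\PP(X_0>x),\qquad\LY(y)=-\ln\PP(Y_0>y).
\]
Taking $w\equiv0$ in \ref{A} shows that $1-\sum_ja_jz^j$ has no zero in the
closed unit disc. We can therefore define
\[
\sum_{j\geq1}\psi_jz^j=\frac{\sum_jb_jz^j}{1-\sum_ja_jz^j},\qquad
\mu=\frac{\omega}{1-\sum_ja_j},\qquad S=\sum_{j\geq1}\psi_j^+ .
\]
The $\psi_j$ decay geometrically, and
\begin{equation}\label{eq:ma}
X_k=\mu+\sum_{j\geq1}\psi_jU_{k-j}.
\end{equation}

\subsection{Scenarios and tail constants}
For real sequences $x,u$ and $t>0$, put
\[
R_k(x,u)=x_k-\sum_{j=1}^r(a_jx_{k-j}+b_ju_{k-j}),\qquad
\Phi_t(\xi)=\begin{cases}[0,t]&\text{if }\xi\leq t,\\ \{\xi\}&\text{if }\xi>t.
\end{cases}
\]
Roughly speaking, $\Phi_t(X_k)$ is the set of values that $U_k$ can take with a
conditional probability of at least $\exp(-\rme^{t})$.

\begin{definition}\label{def:gamma}
A \emph{scenario} is a sequence $(x_k,u_k)_{k\leq0}$ with finitely many non-zero
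terms such that $R_k(x,u)=0$ and $u_k\in\Phi_1(x_k)$ for all $k\leq0$. We denote
by $\gamma$ the supremum of $x_0$ over all scenarios.
\end{definition}

The constants of the case $S\leq1$ involve the sets
$J_\pm=\{j\geq1:\pm\psi_j>0\}$. Let $B_0=\{0\}$ and
$B_{m+1}=B_m\cup(B_m+J_+)$. Thus $B_m$ consists of the sums of at most $m$
elements of $J_+$.

\begin{definition}\label{def:d}
If $S<1$, set $d=1$ and $\kappa=1-S$. If $S=1$, set
\[
d=\inf\{m\geq1:B_m\cap(B_{m-1}+J_-)\neq\emptyset\}.
\]
In this case call $A\subset J_+$ \emph{compatible} if, with $A_0=A\cup\{0\}$,
\begin{equation}\label{eq:compat}
(A_0+B_{d-1})\cap(A_0+B_{d-2}+J_-)=\emptyset,
\end{equation}
and let $\kappa$ be the infimum of $\sum_{j\in J_+\setminus A}\psi_j$ over all
compatible sets $A$.
\end{definition}
Proposition~\ref{prop:constants} shows that $2\leq d<\infty$ when $S=1$, so that
\eqref{eq:compat} makes sense.

\subsection{Three examples}
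The three theorems below are proved in Sections~\ref{sec:proof11}
and~\ref{sec:proofex}.

\subsubsection{The first-order model}
\begin{example}\label{ex:11}
Let $X_k=\omega+aX_{k-1}+bU_{k-1}$. Here \ref{A} amounts to $|a|<1$ and
$|a+b|<1$.
\end{example}

\begin{theorem}\label{thm:11}
In Example~\ref{ex:11}, under \ref{A}, the following holds as $y\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $a^2+b<1$, then $\LY(y)\sim(1-S)\,y\ln y$, where $S=b^+/(1-a)$ for
$a\geq0$ and $S=(b^++|a|b^-)/(1-a^2)$ for $a<0$.
\item If $a^2+b=1$, then $\LY(y)\sim y\ln\ln y$.
\item If $a^2+b>1$, then $\gamma=a^2+b$ and $\LY(y)\sim H(y)$, where
\begin{equation}\label{eq:H}
H(y)=\gamma\left(\frac{y}{\rme^{\omega(1+a)}\,|a|^{2a^2}}\right)^{1/\gamma}
\left(\frac{(1-a)\ln y}{b\gamma}\right)^{b/\gamma}.
\end{equation}
Moreover, $\PP(Y_{-2}=0\mid Y_0>y)\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:11}
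We make three observations on case (iii).
\begin{enumerate}[label=(\arabic*)]
\item It contains all the parameters with $b\geq1$ that \cite{SDR} added to the
region of \cite{DDM}. It also meets that region, for instance at
$(a,b)=(-0.5,0.8)$.
\item In this case $\gamma<S$. In fact $\gamma$ ranges over $(1,3)$, whereas $S$
is unbounded.
\item The proof shows how an extreme count arises. A large intensity first
produces a zero. Since $a<0$, the next intensity is tiny, and yet it produces a
large count. Both accidents raise the intensity at the following step.
\end{enumerate}
\end{remark}

\subsubsection{Delayed inhibition}
\begin{example}\label{ex:delay}
For $m\geq2$, let $X_k=\omega+U_{k-1}-m^{-1}U_{k-m}$.
\end{example}
\begin{theorem}\label{thm:delay}
In Example~\ref{ex:delay}, \ref{A} holds and $\LY(y)\sim y\ln_my$.
\end{theorem}

\subsubsection{Many small coefficients}
\begin{example}\label{ex:rs}
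Let $q$ be a power of $2$. The Rudin--Shapiro construction \cite{Rudin} gives
signs $\epsilon_{1:q}$ such that $|\sum_j\epsilon_jz^j|\leq\sqrt{2q}$ for
$|z|=1$. Changing all the signs if needed, we assume that at least half of them
are positive. Let $a=0$ and $b_j=\epsilon_j/(8\sqrt{2q})$.
\end{example}
\begin{theorem}\label{thm:rs}
In Example~\ref{ex:rs}, \ref{A} holds and $\gamma\geq\sqrt q/32$. Hence the
Weibull index $1/\gamma$ can be arbitrarily small under \ref{A}.
\end{theorem}

\section{General Results}\label{sec:general}

\subsection{Preliminaries}
We first record the basic properties of the constants.

\begin{proposition}\label{prop:constants}
Assume \ref{A}.
\begin{enumerate}[label=(\roman*)]
\item If $S\leq1$, then $\gamma=S$. If $S>1$, then $1<\gamma<\infty$.
\item The set of coefficients $(a,b)$ satisfying \ref{A} is open, and $\gamma$ is
locally Lipschitz on it.
\item If $S=1$, then $2\leq d<\infty$ and $0<\kappa\leq1$.
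\end{enumerate}
\end{proposition}

The tail is then obtained in four steps.
\begin{enumerate}[label=\textbf{Step}~\arabic*]
\item Show that an approximate scenario stays close to a multiple of a true one,
with an error that does not depend on its length. This step, which also gives
Proposition~\ref{prop:constants}, is in Section~\ref{sec:shadow}.
\item Show that the process often returns to a bounded set
(Section~\ref{sec:returns}).
\item Deduce that $\LX(x)$ is of order $\rme^{x/\gamma}$, up to a factor $x$. For
$S>1$, rescale a nearly optimal path to obtain regular variation
(Section~\ref{sec:proofheavy}).
\item For $S\leq1$, find how many past counts can be close to $y$ at the same
time (Section~\ref{sec:prooflight}).
\end{enumerate}

\subsection{Tail of the stationary distribution}
Recall that $\ell$ is slowly varying if $\ell(sy)/\ell(y)\to1$ as $y\to\infty$
for all $s>0$.

\begin{theorem}\label{thm:heavy}
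Assume \ref{A} and $S>1$. Then $\LY(y)=y^{1/\gamma}\ell(y)$, where $\ell$ is
slowly varying. Moreover, there is $C>0$ such that, for all large $y$,
\[
C^{-1}\leq\ell(y)\leq C\ln y .
\]
In particular, $\PE[\rme^{sY_0}]=\infty$ for all $s>0$.
\end{theorem}

\begin{theorem}\label{thm:light}
Assume \ref{A} and $S\leq1$. Then $\LY(y)\sim\kappa\,y\ln_dy$ as $y\to\infty$.
In particular, $\PE[\rme^{sY_0}]<\infty$ for all $s>0$.
\end{theorem}

\begin{remark}
Some comments on Theorem~\ref{thm:heavy} are in order.
\begin{enumerate}[label=(\arabic*)]
\item We identify $\ell$ up to equivalence only for $p=q=1$. There, the exponent
$b/(a^2+b)$ of the logarithm in \eqref{eq:H} takes every value in $(0,1)$. So
neither bound on $\ell$ can be improved in general by a power of $\ln y$.
\item The graph of $\Phi_1$ is the union of the convex sets
$\{x\leq1,\,0\leq u\leq1\}$ and $\{u=x\geq1\}$. The best scenario of length $n$
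is thus found by solving $2^n$ linear programs, and its value increases to
$\gamma$.
\item For every $s>0$, we get
$\PP(Y_1+\dots+Y_n>sn)\geq\exp(-n^{1/\gamma+o(1)})$. No deviation inequality
that is exponential in $n$ can therefore hold for the sample mean.
\end{enumerate}
\end{remark}

\subsection{Sample maxima and estimation}
Let $\Theta$ be a compact set of parameters satisfying \ref{A}, and let
$\hat\theta_n$ be the conditional maximum likelihood estimator of
\cite[Theorem~4(ii)]{SDR}. That theorem states that the distance from
$\hat\theta_n$ to $[\theta_\star]$ tends to $0$ a.s., where $[\theta_\star]$ is
the set of parameters giving the counts the same distribution as the true
parameter $\theta_\star$.

\begin{corollary}\label{cor}
Assume \ref{A}.
\begin{enumerate}[label=(\roman*)]
\item Let $y_n=\inf\{y:\LY(y)\geq\ln n\}$. Then
$\max(Y_1,\dots,Y_n)/y_n\to1$ a.s. Here
$y_n\sim\ln n/(\kappa\ln_{d+1}n)$ if $S\leq1$, and
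$y_n=(\ln n)^{\gamma+o(1)}$ if $S>1$.
\item We have $1\vee\gamma(\hat\theta_n)\to1\vee\gamma(\theta_\star)$ a.s.,
whether or not $\theta_\star$ is identifiable.
\end{enumerate}
\end{corollary}
See Section~\ref{sec:proofcor} for the proof.

\section{Postponed Proofs}\label{sec:proofs}

Assumption \ref{A} is in force up to Section~\ref{sec:proof11} included. The
letter $C$ denotes a positive constant that may depend on $\theta$ and change
from line to line. The constant $\rho\in(0,1)$ is that of
Lemma~\ref{lem:switch}, taken large enough to have $|\psi_j|\leq C\rho^j$. We use
the Poisson rate function
\[
I(x,y)=\rme^x-y+y(\ln y-x),\qquad\text{with }0\ln0=0 .
\]

\subsection{Shadowing, and proof of Proposition~\ref{prop:constants}}
\label{sec:shadow}
Write $[0,1]\delta=\{w\delta:0\leq w\leq1\}$, and note that
$x^+-(x')^+\in[0,1](x-x')$ for all real $x,x'$.

\begin{lemma}\label{lem:compare}
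There is $C_0\geq1$, valid on a neighborhood of $(a,b)$, with the following
property. Let $\eta\geq0$ and $m\leq n$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $|\delta_k|\vee|v_k|\leq\eta$ for $m-r\leq k<m$;
\item $|R_k(\delta,v)|\leq\eta$ for $m\leq k\leq n$;
\item $\dist(v_k,[0,1]\delta_k)\leq\eta$ for $m\leq k<n$.
\end{enumerate}
Then $|\delta_n|\leq C_0\eta$.
\end{lemma}
\begin{proof}
For $m-r\leq k<n$, choose $w_k\in[0,1]$ with $|v_k-w_k\delta_k|\leq\eta$. Then
Lemma~\ref{lem:switch} applies with $|f_k|\leq(1+\sum_j|b_j|)\eta$.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $t>0$. Suppose that the pair $(x,u)$ satisfies (a) and (b) above, and that
$\dist(u_k,\Phi_t(x_k))\leq\eta$ for $m\leq k<n$. Then
\[
|x_n|\leq C_0(t+\eta)\qquad\text{and}\qquad
x_n\leq\gamma t+C_0(1+\gamma)\eta .
\]
In particular, scenarios are bounded by $C_0$, and $\gamma\leq C_0$.
\end{lemma}
\begin{proof}
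The first bound follows from Lemma~\ref{lem:compare}, since
$\dist(u_k,[0,1]x_k)\leq t+\eta$.

For the second, define $(x',u')$ recursively. It vanishes before time $m$, and
$R_k(x',u')=0$ for all $k\leq n$. If $m\leq k<n$ and $x_k\leq t$, then $u'_k$ is
the point of $[0,t]$ closest to $u_k$. At the other times, $u'_k=(x'_k)^+$.
Lemma~\ref{lem:compare} applies to $(x-x',u-u')$ and gives
$|x_k-x'_k|\leq C_0\eta$ for $m\leq k\leq n$.

Set $t'=t+C_0\eta$. Then $u'_k\in\Phi_{t'}(x'_k)$ for all $k\leq n$. Indeed,
$x_k\leq t$ implies $x'_k\leq t'$, and $\xi^+\in\Phi_{t'}(\xi)$ for every $\xi$.
Thus $(x',u')/t'$ is a scenario up to a time shift, and $x'_n\leq\gamma t'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
(i) In a scenario, $x_k=\sum_j\psi_ju_{k-j}$. If $S\leq1$, induction gives
$x_k\leq S$ and $u_k\in[0,1]$ for all $k$. Now let $u_{-j}=1$ for
$j\in J_+\cap[1,n]$ and $u_{-j}=0$ otherwise, which leads to
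$x_0=\sum_{j\leq n}\psi_j^+$. If $S\leq1$, this is a scenario, so $\gamma=S$. If
$S>1$ and $n$ is large, stop at the first time $k$ with $x_k>1$, reset $u_k=x_k$
and shift the time. We get a scenario showing that $\gamma>1$.

(ii) Openness follows from Lemma~\ref{lem:switch}. Take two vectors of
coefficients, at distance $\Delta$, in the neighborhood of
Lemma~\ref{lem:compare}. A scenario for one of them satisfies the hypotheses of
Lemma~\ref{lem:shadow} for the other, with $t=1$ and $\eta=2rC_0\Delta$. The two
values of $\gamma$ thus differ by at most $C\Delta$.

(iii) We have $d\geq2$ because $B_1\cap J_-=\emptyset$. Suppose that $d=\infty$.
Let $B=\bigcup_mB_m$ and $g=\gcd J_+$. Then $J_-$ does not meet $B-B=g\zset$. Let
$w$ be the indicator of $g\zset$ and $\delta_k=\sum_j\psi_jw_{k-j}$. For
$k\in g\zset$ we have $\delta_k=S=1$. Hence $w_k\delta_k=w_k$ for all $k$, and
$\delta$ is a bounded non-zero solution of the recursion of \ref{A} on the whole
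of $\zset$. This contradicts Lemma~\ref{lem:switch} as $m\to-\infty$.

By the definition of $d$, the empty set is compatible and $J_+$ is not. The first
fact gives $\kappa\leq1$. By the second, some finite non-empty $F\subset J_+$ is
not compatible. No compatible set contains $F$, so
$\kappa\geq\min_{j\in F}\psi_j>0$.
\end{proof}

\subsection{Returns to a bounded set}\label{sec:returns}
Let $Z_k=(X_{(k-r):(k-1)},U_{(k-r):(k-1)})$.

\begin{lemma}\label{lem:returns}
There is $L>0$ such that, for all $N\geq1$, with probability at least
$1-\rme^{-N}$, at least $N/2$ of the times $k\in\{1,\dots,N\}$ satisfy
$|Z_k|\leq L$.
\end{lemma}
\begin{proof}
Put $e_k=U_k-X_k^+$. Then $X$ satisfies the recursion of Lemma~\ref{lem:switch},
with $w_k$ the indicator of $\{X_k>0\}$ and $f_k=\omega+\sum_jb_je_{k-j}$. As
$m\to-\infty$, the initial term of the bound tends to $0$ in probability, by
stationarity. Since $U_k\leq|X_k|+|e_k|$, there is $C_1$ such that
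\[
|Z_k|\leq C_1\Big(1+(1-\rho)\sum_{j\geq1}\rho^{j-1}|e_{k-j}|\Big).
\]
Hence $\sum_{k=1}^N|Z_k|\leq C_1(N+W)$, where $W=\sum_{l<N}\beta_l|e_l|$ for
deterministic weights $\beta_l\in[0,1]$ with sum $N$.
Lemma~\ref{lem:poisson}(iii) and Jensen's inequality give
$\PE[\rme^{\beta_l|e_l|}\mid\mcf_l]\leq3^{\beta_l}$. By successive conditioning
and monotone convergence, $\PE[\rme^W]\leq3^N$. Thus $\PP(W>3N)\leq\rme^{-N}$,
and we can take $L=8C_1$.
\end{proof}

We say that an event $E\in\mcf_1$ has \emph{cost at most $s$ with delay $n$} if
\[
\PP(E\mid\mcf_{-n})\geq\rme^{-s}\quad\text{a.s. on }\{|Z_{-n}|\leq L\}.
\]
Lemma~\ref{lem:returns} with $N=1$ then gives $\PP(E)\geq\rme^{-s}/2$. Moreover,
if $E_k$ is $E$ shifted forward by $k$ time units,
\begin{equation}\label{eq:trials}
\PP(E_1^c\cap\dots\cap E_N^c)\leq\rme^{-N}
+\exp\left(-\frac{N\rme^{-s}}{2(n+1)}\right).
\end{equation}
To see this, let $\tau_1$ be the first time $k\geq1$ with $|Z_k|\leq L$, and
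$\tau_{i+1}$ the first such time $k>\tau_i+n$. On the event of
Lemma~\ref{lem:returns}, at least $N/(2n+2)$ of these stopping times are at most
$N$. The event $E_{\tau_i+n}$ belongs to $\mcf_{\tau_{i+1}}$, and its probability
given $\mcf_{\tau_i}$ is at least $\rme^{-s}$. This bounds the probability that
none of $E_{n+1},\dots,E_{n+N}$ occurs, and \eqref{eq:trials} follows by
stationarity.

We shall bound costs by prescribing the successive counts
$Y_{-n},Y_{-n+1},\dots$ as functions of the past. Given $Z_{-n}$, the prescribed
path is deterministic. Its cost is the sum over the steps of minus the logarithm
of the Poisson probabilities, which are estimated in
Lemma~\ref{lem:poisson}(i).

For instance, let $z_*=(\mu,\dots,\mu,0,\dots,0)$. If we prescribe zeros from a
state with $|Z_{-n}|\leq L$, the state tends to $z_*$ uniformly. So, for every
$\varepsilon>0$,
\begin{equation}\label{eq:rest}
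\{|Z_0-z_*|\leq\varepsilon\}\text{ has a finite cost with a finite delay.}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:heavy}}\label{sec:proofheavy}
The first lemma holds for every value of $S$.

\begin{lemma}\label{lem:upper}
For all large $t$, $\PP(X_0>\gamma t+C)\leq\exp(-\rme^t)$.
\end{lemma}
\begin{proof}
Let $N=\lceil\rme^t\rceil$. Suppose that $|Z_m|\leq L$ for some $m\in(-N,0]$, and
that $I(X_k,Y_k)\leq\rme^t/2$ for $-N\leq k<0$. By Lemma~\ref{lem:poisson}(iv),
Lemma~\ref{lem:shadow} applies with $\eta=L+|\omega|+3$, so that
$X_0\leq\gamma t+C$. By Lemmas~\ref{lem:returns} and~\ref{lem:poisson}(ii), what
we supposed fails with probability at most $\rme^{-N}+2N\exp(-\rme^t/2)$. It
remains to replace $t$ by $t+1$.
\end{proof}

\begin{lemma}\label{lem:rough}
If $S>1$, then $C^{-1}\rme^{x/\gamma}\leq\LX(x)\leq Cx\,\rme^{x/\gamma}$ for all
large $x$.
\end{lemma}
\begin{proof}
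The first inequality is Lemma~\ref{lem:upper}. For the second, let $t$ be large
and take a scenario with $x_0\geq\gamma-1/t$. Apply Lemma~\ref{lem:loop} to it
with $M=C_0$ and $\varepsilon=1/t$. We get a sequence
$(x_k,u_k)_{-n-r\leq k\leq0}$, bounded by $C_0$, whose first $r$ terms vanish and
for which
\[
n\leq Ct^{2r},\qquad|R_k(x,u)|\leq C/t,\qquad u_k\in\Phi_1(x_k),\qquad
x_0\geq\gamma-1/t.
\]
We follow this sequence on a slowly increasing scale. Put
$s_k=t-2\ln(1+|k|)>0$ and $(x'_k,u'_k)=s_k(x_k,u_k)$. Since
$|s_k-s_{k-j}|\leq2j$, we have $|R_k(x',u')|\leq C$. For $-n\leq k<0$, prescribe
\[
Y_k=\lfloor\rme^{u'_k}\rfloor\quad\text{if }x_k\leq1,\qquad
Y_k=\lfloor\rme^{X_k}\rfloor\quad\text{if }x_k>1.
\]
By Lemma~\ref{lem:poisson}(v), $U_k-u'_k$ is within $1$ of $0$ in the first case,
and within $1$ of $X_k^+-(x'_k)^+$ in the second. If $|Z_{-n}|\leq L$,
Lemma~\ref{lem:compare} therefore gives $|X_k-x'_k|\leq C$ for $-n\leq k\leq0$.
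In particular, $|X_k|\leq Ct$ and $X_0>\gamma t-C$.

In the first case, $X_k\leq s_k+C$ and $Y_k\leq\rme^{s_k}$, so the step costs at
most $Ct\,\rme^{s_k}=Ct\,\rme^t(1+|k|)^{-2}$. In the second case it costs at most
$Ct$. The total is at most $Ct\,\rme^t$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:scale}
Assume $S>1$, and let $c\in\rset$ and $\eta>0$. For all large $x$, the event
$\{X_0>x+c-\eta\}$ has cost at most $\rme^{c/\gamma+\eta}\LX(x)$, with a delay of
at most $x^{2r+2}$.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1/2)$. In this proof, $C$ and $O(\cdot)$ may depend on $c$
but not on $\varepsilon$. The terms $o(1)$ refer to $x\to\infty$ with
$\varepsilon$ fixed, and are uniform in $k$. Set
\[
t=x/\gamma,\qquad\Lambda=\LX(x),\qquad N=\lceil\rme^{2t}\rceil,\qquad
n_0=\lfloor t^{2r+1}\rfloor .
\]
By Lemma~\ref{lem:rough}, $\ln\Lambda=t+O(\ln t)$.

\emph{Extraction of a short path.} Consider the two events
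\begin{align*}
E'&=\{|Z_m-z_*|\leq\varepsilon\text{ for some }m\in(-N,0]\},\\
E''&=\Big\{\max_D\sum_{k\in D}I(X_k,Y_k)\leq(1+\varepsilon)\Lambda\Big\},
\end{align*}
where $D$ runs over the subsets of $\{-N,\dots,-1\}$ with at most $n_0$ elements.
By \eqref{eq:trials} and \eqref{eq:rest}, $1-\PP(E')=o(\rme^{-\Lambda})$. Let
$\lambda=(1+\varepsilon/2)/(1+\varepsilon)$. By Lemma~\ref{lem:poisson}(ii),
$\PE[\rme^{\lambda I(X_k,Y_k)}\mid\mcf_k]$ is bounded by a constant
$C_\varepsilon\geq1$. Markov's inequality and a union bound give
\[
1-\PP(E'')\leq\big((N+1)C_\varepsilon\big)^{n_0}
\rme^{-(1+\varepsilon/2)\Lambda}=o(\rme^{-\Lambda}).
\]
Since $\PP(X_0>x)=\rme^{-\Lambda}$, some realization of the process lies in
$E'\cap E''\cap\{X_0>x\}$.

Along this realization, $I(X_k,Y_k)\leq\rme^{2t}/2$ for $m\leq k<0$. By
Lemmas~\ref{lem:poisson}(iv) and~\ref{lem:shadow}, $|X_k|\vee U_k\leq Ct$ for
$m-r\leq k<0$. Lemma~\ref{lem:loop} now yields a deterministic sequence
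$(x_k,u_k)_{-n-r\leq k\leq0}$ with $n\leq n_0$ and $u_k=\ln(1+y_k)$ for integers
$y_k\geq0$. Its initial state is within $\varepsilon$ of $z_*$, and
\begin{equation}\label{eq:short}
|R_k(x,u)-\omega|\leq C\varepsilon,\qquad x_0>x,\qquad
\sum_{k=-n}^{-1}I(x_k,y_k)\leq(1+\varepsilon)\Lambda .
\end{equation}

\emph{Rescaling.} Let $\sigma=1+c/x$ and $s_k=\ln y_k-x_k\in[-\infty,\infty)$. By
\eqref{eq:rest}, we can ensure that $|Z_{-n}-z_*|\leq\varepsilon$, with an extra
cost and delay that depend only on $\varepsilon$. Then, for $-n\leq k<0$,
prescribe
\begin{enumerate}[label=(\arabic*)]
\item $Y_k=y_k$, if $u_k\leq\sqrt t$;
\item $Y_k=\lfloor\rme^{X_k}\rfloor$, if $u_k>\sqrt t$ and
$|s_k|\leq\varepsilon$;
\item $Y_k=\lfloor\rme^{X_k+\sigma s_k}\rfloor$, if $u_k>\sqrt t$ and
$|s_k|>\varepsilon$.
\end{enumerate}
Put $\delta_k=X_k-\sigma x_k$ and $v_k=U_k-\sigma u_k$. Hypotheses (a) and (b) of
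Lemma~\ref{lem:compare} hold with the bound $C\varepsilon$. In case~(1),
$v_k=o(1)$. In cases (2) and (3), as long as $\delta_k$ is bounded, the exponent
defining $Y_k$ exceeds $\sqrt t/2$. Then $|v_k-\delta_k|\leq2\varepsilon$ in
case~(2), and $v_k-\delta_k=o(1)$ in case~(3). By induction on $k$,
Lemma~\ref{lem:compare} gives $|\delta_k|\leq C\varepsilon$ for $-n\leq k\leq0$.
In particular, $X_0>x+c-C\varepsilon$.

\emph{Cost of the rescaled path.} We claim that
\begin{equation}\label{eq:step}
I(X_k,Y_k)\leq\rme^{c/\gamma+C\varepsilon}I(x_k,y_k)
+Ct\,\rme^{(1-\varepsilon)t}.
\end{equation}
In case~(2), the left-hand side is at most $1$. In cases (1) and (3), set
$m_k=x_k\vee\ln y_k$ and $m'_k=X_k\vee\ln Y_k$. Then
$m'_k=\sigma m_k+O(\varepsilon)$. If $m_k\leq(1-\varepsilon)t$, then
\eqref{eq:step} follows from $I(X_k,Y_k)\leq Ct\,\rme^{m'_k}$.

Suppose that $m_k>(1-\varepsilon)t$. With $s'_k=\ln Y_k-X_k$, we have
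$I(x_k,y_k)=\rme^{m_k}h(s_k)$ and $I(X_k,Y_k)=\rme^{m'_k}h(s'_k)$, where
\[
h(s)=\rme^{-s^+}(1-\rme^s+s\rme^s),\qquad h(-\infty)=1 .
\]
On $\{|s|\geq\varepsilon/2\}$, the functions $1/h(s)$ and $(1+|s|)|h'(s)|/h(s)$
are bounded. In case~(1), both $s_k$ and $s'_k$ are less than $-t/3$. In
case~(3), $s'_k=\sigma s_k+o(1)$. In both cases it follows that
$h(s'_k)/h(s_k)=1+o(1)$. Moreover, $I(x_k,y_k)\leq2\Lambda$ forces
$m_k\leq(1+\varepsilon)t$ for large $x$. Hence
$m'_k-m_k=c/\gamma+O(\varepsilon)$, and \eqref{eq:step} holds.

By Lemma~\ref{lem:poisson}(i), \eqref{eq:short} and \eqref{eq:step}, the total
cost is at most
\[
\rme^{c/\gamma+C\varepsilon}(1+\varepsilon)\Lambda
+Cn_0t\,\rme^{(1-\varepsilon)t}.
\]
The second term is $o(\Lambda)$, and we conclude by taking $\varepsilon$ small
enough.
\end{proof}

We can now prove Theorem~\ref{thm:heavy}. Apply Lemma~\ref{lem:scale} with
$c+\eta$ in place of $c$, and let $\eta\to0$. This gives
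$\limsup_{x\to\infty}\LX(x+c)/\LX(x)\leq\rme^{c/\gamma}$ for every real $c$.
Using both $c$ and $-c$, we obtain
\begin{equation}\label{eq:rv}
\lim_{x\to\infty}\LX(x+c)/\LX(x)=\rme^{c/\gamma}.
\end{equation}
For $\eta>0$ and large $y$, Poisson concentration gives, for some $c_\eta>0$,
\begin{equation}\label{eq:transfer}
\begin{split}
\PP(Y_0>y\mid\mcf_0)&\geq1/2\quad\text{on }\{X_0>\ln y+\eta\},\\
\PP(Y_0>y\mid\mcf_0)&\leq\rme^{-c_\eta y}\quad\text{on }\{X_0\leq\ln y-\eta\}.
\end{split}
\end{equation}
As $\gamma>1$, we have $\LX(\ln y)=o(y)$. So \eqref{eq:rv} and
\eqref{eq:transfer} imply $\LY(y)\sim\LX(\ln y)$. The theorem follows from
\eqref{eq:rv} and Lemma~\ref{lem:rough}. \qed

Lemma~\ref{lem:scale} with $c=2\eta$, together with \eqref{eq:transfer}, also
shows that for every $\varepsilon>0$ and all large $y$,
\begin{equation}\label{eq:star}
\begin{gathered}
\{Y_0>y\}\text{ has cost at most }(1+\varepsilon)\LY(y),\\
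\text{with a delay of at most }(\ln y)^{2r+2}.
\end{gathered}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:light}}\label{sec:prooflight}
It suffices to estimate $\PP(Y_0\geq y)$ for large integers $y$. Set
$t=t_0=\ln y$ and $t_i=\ln t_{i-1}$, so that $t_{d-1}=\ln_dy$.

\begin{proof}[Upper bound on $\PP(Y_0\geq y)$]
Let $T=\ln(2yt_{d-1})=t+t_d+\ln2$. Let $E$ be the event that
\[
X_{-j}\leq S(T+j)+C\quad\text{and}\quad I(X_{-j},Y_{-j})\leq\rme^{T+j}
\qquad\text{for all }j\geq0 .
\]
Since $\gamma=S$, Lemmas~\ref{lem:upper} and~\ref{lem:poisson}(ii) give
$\PP(E^c)\leq4\exp(-2yt_{d-1})$. This is negligible because $\kappa\leq1$. By
Lemma~\ref{lem:poisson}(ii), $\PP(Y_0\geq y\mid\mcf_0)\leq\exp(-y(t-X_0-1))$. It
is thus enough to show that, uniformly on $E\cap\{Y_0\geq y\}$,
\begin{equation}\label{eq:goal}
t-X_0\geq(\kappa-o(1))\,t_{d-1}.
\end{equation}
If $S<1$, this follows from $X_0\leq ST+C$.

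Let $S=1$ and work on $E\cap\{Y_0\geq y\}$. Put $V_j=T-U_{-j}$ and
$D_j=T-X_{-j}$. Lemma~\ref{lem:poisson}(iv) gives $V_j\geq-j-C$, and
\eqref{eq:ma} reads
\begin{equation}\label{eq:D}
D_j=-\mu+\sum_{i\in J_+}\psi_iV_{j+i}+\sum_{i\in J_-}|\psi_i|\,U_{-j-i}.
\end{equation}
Hence there are constants $C_{i,j}$, not depending on $y$, such that
\begin{equation}\label{eq:back}
\begin{split}
V_{j+i}&\leq C_{i,j}(1+D_j^+)\quad\text{for }i\in J_+,\\
U_{-j-i}&\leq C_{i,j}(1+D_j^+)\quad\text{for }i\in J_-.
\end{split}
\end{equation}
If $Y_{-j}\geq1$, then $Y_{-j}\geq\rme^{U_{-j}}/2$. The bound on $I$ then gives
$\ln Y_{-j}-X_{-j}\leq1+2\rme^{j+V_j}$, that is,
\begin{equation}\label{eq:DV}
D_j\leq V_j+2+2\rme^{j+V_j}.
\end{equation}

Fix $\varepsilon\in(0,1)$. For $1\leq m\leq d$, call the lag $j$ \emph{$m$-high}
if $V_j\leq(1-\varepsilon)t_{m-1}$. This property gets stronger as $m$ increases,
and it implies $U_{-j}\geq\varepsilon t$. If $j$ is $m$-high with $m\geq2$, then
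\eqref{eq:DV} gives $D_j\leq C_j\,t_{m-2}^{1-\varepsilon}$ for a constant $C_j$.
By \eqref{eq:back}, for fixed $i$ and $j$ and all large $y$, we get two rules.
\begin{itemize}
\item If $j$ is $m$-high, $m\geq2$ and $i\in J_+$, then $j+i$ is $(m-1)$-high.
\item If $j$ is $2$-high and $i\in J_-$, then $j+i$ is not $1$-high.
\end{itemize}

The lag $0$ is $d$-high, since $V_0\leq t_d+\ln2$. Fix an integer $M$, and let
$A$ be the set of $d$-high lags in $J_+\cap[1,M]$. We claim that $A$ is
compatible for large $y$. Otherwise some lag belongs to both sets in
\eqref{eq:compat}. Finitely many applications of the two rules then show that
this lag both is and is not $1$-high. As there are finitely many subsets of
$[1,M]$, a single threshold on $y$ excludes all the incompatible ones.

Now \eqref{eq:D} with $j=0$ gives
\[
D_0\geq(1-\varepsilon)\Big(\kappa-\sum_{i>M}\psi_i^+\Big)t_{d-1}-C.
\]
Since $t-X_0=D_0-t_d-\ln2$, and $\varepsilon$ and $M$ are arbitrary,
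\eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Lower bound on $\PP(Y_0\geq y)$]
Let $A=J_+$ if $S<1$, and let $A$ be any compatible set if $S=1$. The \emph{rank}
of a lag $j\geq0$ is the largest $m\in\{1,\dots,d\}$ such that
$j\in A_0+B_{d-m}$, or $0$ if there is none. Suppose that $j$ has rank $m\geq2$.
Then $j+i$ has rank at least $m-1$ for $i\in J_+$. By \eqref{eq:compat}, it has
rank $0$ for $i\in J_-$.

Let $n=\lceil t\rceil$. Prescribe $Y_0=y$ and, for $1\leq j\leq n$,
\[
Y_{-j}=0\ \text{ if $j$ has rank $0$},\qquad
Y_{-j}=\Big\lfloor\frac{y}{j^2t_{m-1}}\Big\rfloor\ \text{ if $j$ has rank
$m\geq1$}.
\]
In the second case, $U_{-j}=t-2\ln j-t_m+o(1)$. If $|Z_{-n}|\leq L$, the
contribution of the initial state to the recursion is bounded, so that
\begin{equation}\label{eq:trunc}
X_{-j}=\sum_{i=1}^{n-j}\psi_iU_{-j-i}+O(1),\qquad0\leq j\leq n .
\end{equation}
By Lemma~\ref{lem:poisson}(i), the cost is at most
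\[
\sum_{j=0}^n\rme^{X_{-j}}+\sum_{j=1}^nY_{-j}(t-X_{-j})+y(t-X_0).
\]

As $S\leq1$, \eqref{eq:trunc} gives $X_{-j}\leq t-2\ln(j+1)+C$. The first sum is
therefore $O(y)$. In the second sum, a lag $j$ of rank $1$ contributes at most
$Cy/j^2$, since $|X_{-j}|\leq Ct$. A rank $m\geq2$ occurs only if $S=1$, and then
\eqref{eq:trunc} gives
\[
t-X_{-j}\leq t_{m-1}+2\ln j+Ct\rho^{n-j}+C .
\]
Such a lag contributes at most $Cy(1+\ln j+t\rho^{n-j})/j^2$. The second sum is
thus at most $Cy$.

Finally, \eqref{eq:trunc} with $j=0$ gives $t-X_0\leq(1-S)t+t_1+C$ if $S<1$, and
\[
t-X_0\leq t_{d-1}\sum_{j\in J_+\setminus A}\psi_j+t_d+C
\]
if $S=1$. Optimizing over $A$, we see that $\{Y_0\geq y\}$ has cost at most
$(\kappa+o(1))\,y\,t_{d-1}$ with delay $\lceil\ln y\rceil$.
\end{proof}

This proves Theorem~\ref{thm:light}, and shows that \eqref{eq:star} also holds
when $S\leq1$.

\subsection{Proof of Corollary~\ref{cor}}\label{sec:proofcor}
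By Theorems~\ref{thm:heavy} and~\ref{thm:light}, the non-decreasing function
$\LY$ is regularly varying with index $\beta=1/(1\vee\gamma)$. Hence
$\LY(sy_n)\sim s^\beta\ln n$ for all $s>0$, which also gives the stated orders of
$y_n$.

For $s>1$, the probabilities $\PP(Y_n>sy_n)$ are summable. For $s<1$,
\eqref{eq:star} shows that $\{Y_0>sy_n\}$ has cost at most $s'\ln n$ for some
$s'<1$, with delay $n^{o(1)}$. By \eqref{eq:trials}, the probabilities
$\PP(\max_{1\leq k\leq n}Y_k\leq sy_n)$ are then summable. As $y_n$ increases to
infinity, (i) follows from the Borel--Cantelli lemma.

The number $1\vee\gamma=1/\beta$ depends only on the distribution of $Y_0$, so it
is constant on $[\theta_\star]$. It is uniformly continuous on $\Theta$ by
Proposition~\ref{prop:constants}(ii). This gives (ii). \qed

\subsection{Proof of Theorem~\ref{thm:11}}\label{sec:proof11}
Here $\psi_j=ba^{j-1}$, which gives the formulas for $S$. If $a\geq0$ or
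$b\leq0$, then \ref{A} implies $S<1$ and $a^2+b<1$. Otherwise $S=b/(1-a^2)$. In
all cases, $S-1$ has the sign of $a^2+b-1$.

\begin{proof}[Proof of (i) and (ii)]
We apply Theorem~\ref{thm:light}. In case (ii), $J_+$ and $J_-$ are the odd and
the even positive integers, so $d=2$. If $i\in A$, then $i+1$ belongs to both
sets in \eqref{eq:compat}. Hence only the empty set is compatible, and
$\kappa=1$.
\end{proof}

\begin{proof}[Proof of (iii)]
Write $\alpha=-a\in(0,1)$. Since $0<b<1+\alpha$,
\begin{equation}\label{eq:strict}
\alpha-(\alpha-b)(\alpha^2+b)=\alpha(1-\alpha)(1+\alpha-b)+b^2>0 .
\end{equation}

\emph{Value of $\gamma$.} Scenarios stay in $[-\alpha,\alpha^2+b]$. Indeed, if
$x_k\in[-\alpha,1]$, then $x_{k+1}=-\alpha x_k+bu_k$ is in this interval. If
$x_k\in(1,\alpha^2+b]$, then $x_{k+1}=(b-\alpha)x_k$ is in it by
\eqref{eq:strict}. Conversely, stop a scenario the first time it exceeds $1$, and
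divide it by the value reached. After a shift we have $x_{-2}=1$. Continuing with
$u_{-2}=0$ and $u_{-1}=1$ gives $x_0=\alpha^2+b$. Thus $\gamma=\alpha^2+b$.

Set $t=\gamma^{-1}\ln y$ and $H=H(y)$, so that $\ln H=t+O(\ln t)$. By
Section~\ref{sec:proofheavy}, $\LY(y)\sim H$ will follow from
$\LX(\ln y)\sim H$. Two iterations of \eqref{eq:model} give
\begin{equation}\label{eq:two}
X_0=\omega(1+a)+\alpha^2X_{-2}-\alpha b\,U_{-2}+b\,U_{-1}.
\end{equation}
The inequality of arithmetic and geometric means, with weights $\alpha^2/\gamma$
and $b/\gamma$, shows that for all $\lambda,m>0$,
\begin{equation}\label{eq:amgm}
\lambda+(1+\alpha)tm\geq
H\,\big(\rme^{\omega(1+a)}\lambda^{\alpha^2}m^b/y\big)^{1/\gamma}.
\end{equation}
Both sides equal $H$ at $\lambda_*=\alpha^2H/\gamma$ and
$m_*=bH/(\gamma(1+\alpha)t)$.

\emph{Lower bound on $\PP(X_0>\ln y)$.} Since $\gamma>1$, we can choose
$0<s<s'<1$ with $1-\alpha^2s<b$. By Lemma~\ref{lem:rough}, the event
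$\{st<X_{-4}\leq s't\}$ has probability $\rme^{-o(H)}$. On this event, prescribe
$Y_{-4}=0$, at a cost $o(H)$.

Next, let $Y_{-3}$ be the least integer that makes $\rme^{X_{-2}}\geq\lambda_*$.
This integer tends to infinity, so $\rme^{X_{-2}}\sim\lambda_*$. It is at most
$\exp((1-\alpha^2s)t/b+o(t))$, so this step also costs $o(H)$.

Finally, prescribe $Y_{-2}=0$ and $Y_{-1}=\lceil m_*\rceil$. Then
$X_{-1}\sim-\alpha t$, and these two steps cost at most
$(1+o(1))(\lambda_*+(1+\alpha)tm_*)\sim H$. By \eqref{eq:two}, we have reached
$X_0>\ln y$.

\emph{Upper bound on $\PP(X_0>\ln y)$.} Let $T=\ln(6H)\sim t$. By
Lemmas~\ref{lem:upper} and~\ref{lem:poisson}, outside an event of probability
$O(\rme^{-3H})$,
\[
X_k\leq\gamma T+C\quad\text{and}\quad\dist(U_k,\Phi_T(X_k))\leq3
\qquad\text{for }k=-2,-1 .
\]
Assume this, and assume that $X_0>\ln y=\gamma t$ with $t$ large.

If $X_{-1}>T$, then $X_0\leq(b-\alpha)^+\gamma T+C<\gamma t$, which is excluded.
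Hence $U_{-1}\leq T+3$, and therefore $X_{-1}\leq-\alpha t+o(t)$. If $X_{-2}>T$,
then $X_{-1}\geq-(\alpha-b)^+\gamma T-C$. By \eqref{eq:strict}, this is excluded
too. So $X_{-2}\leq T$, and \eqref{eq:two} forces
\[
X_{-2}\sim t,\qquad U_{-2}=o(t),\qquad U_{-1}\sim t,\qquad X_{-1}\sim-\alpha t .
\]
Consequently, by \eqref{eq:amgm} and \eqref{eq:two},
\begin{align*}
I(X_{-2},Y_{-2})+I(X_{-1},Y_{-1})&\sim\rme^{X_{-2}}+(1+\alpha)t\,(1+Y_{-1})\\
&\geq(1+Y_{-2})^{\alpha b/\gamma}H .
\end{align*}
By Lemma~\ref{lem:poisson}(ii) and conditioning, the left-hand side exceeds a
large number $z$ with probability at most $\rme^{-(1-o(1))z}$. Since
$2^{\alpha b/\gamma}<3$, we get
\begin{align*}
\PP(X_0>\ln y)&\leq\exp\big(-(1-o(1))H\big),\\
\PP(X_0>\ln y,\,Y_{-2}\geq1)&\leq\exp\big(-(2^{\alpha b/\gamma}-o(1))H\big).
\end{align*}
The first bound completes the proof of $\LY(y)\sim H(y)$. Apply the second one at
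$y\rme^{-\eta}$ for a small $\eta>0$, and use \eqref{eq:transfer}. This gives
$\PP(Y_0>y,\,Y_{-2}\geq1)=o(\PP(Y_0>y))$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:delay} and~\ref{thm:rs}}
\label{sec:proofex}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
With $v_k=w_k\delta_k$, the recursion of \ref{A} is
$\delta_k=v_{k-1}-v_{k-m}/m$. Let $k>2m$ and $M=\max_{k-2m\leq l<k}|v_l|$.

If $w_l=1$ for all $k-m<l<k$, then $|v_{k-1}-v_{k-m}|\leq(m-1)M/m$, and
\[
|\delta_k|\leq(1-1/m)|v_{k-1}|+|v_{k-1}-v_{k-m}|/m\leq(1-m^{-2})M .
\]
Otherwise $v_l=0$ for one of these $l$. Since
$|v_i|\leq|\delta_i|\leq|v_{i-1}|+M/m$ for $l<i\leq k$, we get
$|\delta_k|\leq(1-1/m)M$. In both cases $|v_k|\leq|\delta_k|\leq(1-m^{-2})M$,
which implies \ref{A}.

Here $S=1$, $J_+=\{1\}$, $J_-=\{m\}$ and $B_i=\{0,\dots,i\}$. Thus $d=m$ and
$\kappa=1$, and Theorem~\ref{thm:light} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
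Convolution by $(b_j)$ has norm at most $1/8$ on $\ell^2$. For some $\lambda>1$,
convolution by $(\lambda^jb_j)$ thus has norm at most $1/2$. In the recursion of
\ref{A}, the Euclidean norm $N_n$ of $(\lambda^k\delta_k)_{1\leq k\leq n}$
therefore satisfies $N_n\leq C+N_n/2$, where $C$ depends neither on $n$ nor on
$w$. This gives \ref{A}.

For $1\leq j\leq q$, let $v_{-j}=(1+\epsilon_j)/2$. Consider the scenario that
vanishes before time $-q$ and, for $-q\leq k<0$, has $u_k=v_k$ if $x_k\leq1$ and
$u_k=x_k$ otherwise. Then $|u_k-v_k|\leq|x_k|$. For the Euclidean norm over
$-q\leq k<0$, we have $\|x\|\leq\|u\|/8\leq(\sqrt q+\|x\|)/8$. Hence
$\|u-v\|\leq\|x\|\leq\sqrt q/7$. By the Cauchy--Schwarz inequality,
\[
x_0=\sum_{j=1}^qb_ju_{-j}\geq\frac{q/2-q/7}{8\sqrt{2q}}\geq\frac{\sqrt q}{32}.
\qedhere
\]
\end{proof}

\section{Useful Lemmas}\label{sec:lemmas}

The first lemma is the form in which \ref{A} is used.

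\begin{lemma}\label{lem:switch}
Under \ref{A}, there are $K>0$ and $\rho\in(0,1)$, valid on a neighborhood of
$(a,b)$, with the following property. If $w\in[0,1]^\zset$ and
$\delta_k=\sum_{j=1}^r(a_j+b_jw_{k-j})\delta_{k-j}+f_k$ for $m\leq k\leq n$, then
\[
|\delta_n|\leq K\rho^{n-m}|\delta_{(m-r):(m-1)}|
+K\sum_{k=m}^n\rho^{n-k}|f_k| .
\]
\end{lemma}
\begin{proof}
Let $f=0$. By \ref{A} and linearity, there is $s\geq1$ such that the map
$\delta_{(1-r):0}\mapsto\delta_{(s+1-r):s}$ has norm at most $1/4$ for all
$w\in\{0,1\}^\zset$. Only finitely many entries of $w$ are involved, so the norm
stays below $1/2$ near $(a,b)$. The map is affine in each $w_k$ separately,
because $\delta_k$ does not depend on $w_k$. By convexity, the bound extends to
$w\in[0,1]^\zset$. Iteration gives the result for $f=0$, and superposition gives
the general case.
\end{proof}

The next lemma is a loop erasure.

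\begin{lemma}\label{lem:loop}
Let $0<\varepsilon\leq M$ and $m\leq0$. Let $(x_k,u_k)_{m-r\leq k\leq0}$ be a
sequence whose terms with $k<0$ lie in $[-M,M]^2$. Then it has a subsequence of
length $n+r+1$, with $0\leq n\leq(3M/\varepsilon)^{2r}$, such that
\begin{enumerate}[label=(\roman*)]
\item the first $r$ terms and the last term are kept;
\item every block of $r+1$ consecutive terms is within $\varepsilon$, in max
norm, of such a block of the original sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition $\rset^2$ into squares of side $\varepsilon$, in such a way that at
most $(3M/\varepsilon)^2$ of them meet $[-M,M]^2$. Label each term by its square.
If the $r$ labels preceding time $i$ are the same as those preceding time $j$,
where $m\leq i<j\leq0$, delete the terms $i,\dots,j-1$. This creates no new word
of $r+1$ consecutive labels. Repeat until no deletion is possible. The $n+1$
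remaining times are then preceded by distinct words of length $r$.
\end{proof}

Finally, we collect standard facts on the Poisson distribution.

\begin{lemma}\label{lem:poisson}
Let $x\in\rset$ and $Y\sim\mathcal P(\rme^x)$, and let $y\geq0$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item The number $-\ln\PP(Y=y)$ is at most $\rme^x+y(\ln y-x)$, and at most
$I(x,y)+1+\ln(1+y)$.
\item We have $\PP(Y\geq y)\leq\exp(-y(\ln y-x-1))$, and
$\PP(I(x,Y)\geq s)\leq2\rme^{-s}$ for $s\geq0$. Hence, for $0<\lambda<1$,
$\PE[\rme^{\lambda I(x,Y)}]$ is bounded uniformly in $x$.
\item We have $\PE[\exp|\ln(1+Y)-x^+|]\leq3$.
\item If $t>0$ and $I(x,y)\leq\rme^t/2$, then $\dist(\ln(1+y),\Phi_t(x))\leq3$.
\item If $y=\lfloor\rme^x\rfloor$, then $I(x,y)\leq1$ and
$|\ln(1+y)-x^+|\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Point (i) follows from $y!\leq y^y$ and $\ln y!\leq y\ln y-y+1+\ln(1+y)$.
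Point~(ii) follows from Chernoff's bound on each side of the mean. For (iii), add
the bounds
\[
\rme^{-x^+}\PE[1+Y]\leq2,\qquad
\rme^{x^+}\PE[(1+Y)^{-1}]=\rme^{x^+-x}(1-\rme^{-\rme^x})\leq1 .
\]

For (iv), note that $I(x,y)\geq y$ if $y\geq\rme^{x+2}$, and that
$I(x,y)\geq(1-3\rme^{-2})\rme^x\geq\rme^x/2$ if $y\leq\rme^{x-2}$. So either
$|\ln y-x|<2$ or $\rme^x\vee y\leq\rme^t$. If $x\leq t$, this gives
$y\leq\rme^{t+2}$. If $x>t$, it gives $y\geq1$ and $|\ln y-x|<2$. The claim
follows in both cases.

Point (v) is clear for $x<0$, where $y=0$. For $x\geq0$, use
$I(x,y)\leq\rme^{-x}(y-\rme^x)^2$ and $\rme^x\leq1+y\leq2\rme^x$.
\end{proof}

\end{document}
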